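# Least input for prescribed performance under uncertain control coefficients: an $\exp(cn^2)$ law for strict-feedback systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the input bound needed for a prescribed tracking performance grows with the order $n$ of an unknown strict-feedback system. The plants are smooth and time-invariant. They have linearly bounded drift, a bounded disturbance in every equation, and control coefficients known only to lie in $[1-\varepsilon,1+\varepsilon]$. All bounds and the performance function are independent of $n$. For every $\varepsilon\in(0,1)$, the least input bound $U_n$ that a deterministic causal controller can guarantee on this class is $\exp(\Theta(n^2))$, whereas $U_n\le\exp(o(n^2))$ for $\varepsilon=0$. Outside a countable set of $\varepsilon$, the quantity $n^{-2}\log U_n$ has a limit that depends on $\varepsilon$ alone. This limit is asymptotic to $\pi^2/(16\log(1/\varepsilon))$ as $\varepsilon\to0$ and to $\frac12\log\frac{1+\varepsilon}{1-\varepsilon}$ as $\varepsilon\to1$. An explicitly tuned approximation-free controller attains both asymptotics.

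## I. Introduction

A tracking specification usually limits both the error and the actuator. These performance and input constraints (PIC) compete, so a designer needs to know how much input a given performance requires.

Funnel control [2] and approximation-free prescribed performance control [3] enforce error bounds without identifying the plant. When the input is limited, one line of work relaxes the error bound during saturation [4], [5]. Another keeps the bound and imposes a sufficient feasibility condition [6], [7]. Mishra and Jagtap [1] give such a condition for strict-feedback systems of any order with unmatched disturbances and uncertain control coefficients. In the converse direction, Dong, Guo and Berger [8] compute the least input for a scalar second-order plant by a braking argument.

The input bound certified in [1] grows at least like $\exp(cn^2)$, because each loop must be faster than the preceding one by a fixed factor (see Section V). Such bandwidth separation is customary in cascade design, and it has been minimized numerically for two loops [9]. The growth could be caused by the proof, by the nested controller, by the absence of learning, or by the plant class. The lower bounds in [10], [11] are exponential in the dimension, but they concern regret and sample complexity in discrete time and do not decide this question.

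We show that the plant class is the cause. Under the assumptions of Section II, the contributions are as follows.

1. Any uncertainty in the control coefficients, however small, forces an input of size $\exp(cn^2)$ on every deterministic causal controller, including adaptive and learning controllers.
2. For all but countably many uncertainty levels, the optimal $c$ exists and is independent of the drift bound, the disturbance bound and the performance function. Its asymptotics are found for small and for large uncertainty.
3. With a new tuning, the controller of [1] attains both asymptotics. The feasibility condition of [1] overestimates the least input by a factor exponential in $n^2$.

Several ideas are borrowed. The lower bound uses Landau's inequality [12], a sensitivity trade-off of Bode type [13], and a Gaussian comparison as in Hardy's uncertainty principle [14]. The link between prescribed derivatives and the growth of derivative bounds is familiar from Borel's problem [15]. Unknown functions are constructed along a trajectory in [16]. The upper bounds use viability [17], convex Lyapunov functions for unmeasured parameters [18], and gain ratios in the spirit of Naslin [19].

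Section II states the problem. Section III gives the controller and the main results, which are proved in Section IV. Section V discusses examples, and Section VI concludes.

**Notations:** $\mathbb N_n=\{1,\dots,n\}$. The Euclidean and $\ell^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The $j$th unit vector is $e_j$, $\partial V$ is the subdifferential of a convex function $V$, and $\operatorname{sat}$ is saturation to $[-1,1]$. For a sequence, $\Delta^2\Phi_b=\Phi_{b+1}-2\Phi_b+\Phi_{b-1}$. The letters $C,c$ denote positive constants that may change from line to line and never depend on $n$.

## II. Preliminaries and the Problem Statement

For $n\ge4$, consider

$$\dot\xi_i=f_i(\bar\xi_i)+g_i(\bar\xi_i)\xi_{i+1}+d_i,\qquad i\in\mathbb N_n, \tag{1}$$

where $\bar\xi_i=(\xi_1,\dots,\xi_i)$ and $\xi_{n+1}=\upsilon$ is the input. The maps $f_i,g_i$ are smooth and unknown. The tracking error is $z_1=\xi_1-y_d$, and the performance function is

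$$\psi(t)=(p-q)e^{-\mu t}+q,\qquad p\ge q>0,\quad \mu>0.$$

We use the assumptions of [1], with the same bounds at every stage, and fix a set of initial states.

**Assumption 1.** $|f_i(\bar\xi_i)|\le k\|\bar\xi_i\|$, where $k\ge0$.

**Assumption 2.** $\underline g\le g_i\le\bar g$, where $\underline g=1-\varepsilon$, $\bar g=1+\varepsilon$ and $0\le\varepsilon<1$. We write $\kappa=\bar g/\underline g$.

**Assumption 3.** $y_d$ is continuously differentiable, $|y_d|\le\bar v_0$ and $|\dot y_d|\le r_0$.

**Assumption 4.** Each $d_i$ is piecewise continuous and $|d_i|\le\bar d$, where $\bar d>0$.

**Assumption 5.** $|z_1(0)|\le p_0$ and $|\xi_i(0)|\le B_0$ for $2\le i\le n$, where $0\le p_0<p$ and $B_0\ge0$.

Any positive interval of coefficients takes the form in Assumption 2 after a change of time unit.

A *scenario* is a choice of plant, disturbance, reference and initial state satisfying Assumptions 1–5. A *controller* assigns a measurable input to each scenario, subject to the following causality requirement. Suppose the input and trajectory produced for one scenario also satisfy, on $[0,T]$, the equations of a second scenario with the same reference and initial state. Then the inputs produced for the two scenarios agree almost everywhere on $[0,T]$.

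This covers every deterministic feedback with unique closed-loop solutions, whatever its memory or complexity.

*Control Goal:* A controller *meets the PIC with bound* $\bar\upsilon$ if, in every scenario, the solution is global and

$$|z_1(t)|<\psi(t),\qquad |\upsilon(t)|\le\bar\upsilon\qquad(t\ge0).$$

Let $U_n$ be the infimum of the bounds $\bar\upsilon$ for which such a controller exists. The goal is to find the growth of $U_n$ as $n\to\infty$, with all other data fixed.

## III. Controller Design

### A. Philosophy behind the design

Suppose $\xi_j$ has amplitude $A_j$. Stage $j$ then works at a frequency of about $A_{j+1}/A_j$. If successive frequencies have ratio $e^a$, the input has size about $e^{an^2/2}$. The problem is therefore to find the least workable ratio.

In normalized coordinates, the middle of a long cascade looks like

$$\dot x_j=e^{aj}g_jx_{j+1},\qquad j\in\mathbb Z. \tag{2}$$

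Solutions are understood coordinatewise. They are not unique, and this freedom plays the role of the input.

Call $K\subset[-1,1]^{\mathbb Z}$ *viable* if, for each $x\in K$ and each constant $g\in[1-\varepsilon,1+\varepsilon]^{\mathbb Z}$, some solution of (2) starts at $x$ and stays in $K$ for all $t\ge0$. Define

$$a^*(\varepsilon)=\inf\{a>0:\ \text{(2) has a viable set containing a nonzero point}\}.$$

This function is nondecreasing and involves no datum other than $\varepsilon$. Its right limit is denoted by $a^*(\varepsilon+)$.

### B. Approximation-free controller and main results

With its shape parameters set to $\pi/2$, the controller of [1] is

$$\upsilon_i=-\bar v_i\frac{z_i}{\psi_i},\qquad z_i=\xi_i-\upsilon_{i-1},\qquad i\in\mathbb N_n, \tag{3}$$

on the region $|z_i|<\psi_i$. Here $\upsilon_0=y_d$, $\psi_1=\psi$ and $\upsilon=\upsilon_n$.

We tune it as follows. Put $\vartheta=\max\{p_0/p,1/2\}$ and

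$$\bar v_1=\frac{k(p+\bar v_0)+\bar d+r_0+\mu p+\bar g}{\vartheta\underline g}. \tag{4}$$

Let $m=n-1$. For parameters $a,\rho,Y>0$ and $j\in\mathbb N_m$, put

$$\lambda_j=\rho\,e^{a(j-1)}\frac{1-e^{-aj}}{1-e^{-a(n-j)}},\qquad
\psi_{j+1}\equiv2\sqrt n\,(Y+1)\Lambda_{j-1},\qquad \bar v_{j+1}=\lambda_j\psi_{j+1}, \tag{5}$$

where $\Lambda_j=\lambda_1\cdots\lambda_j$ and $\Lambda_0=1$. Note that $\Lambda_m=\rho^me^{am(m-1)/2}$.

**Theorem 1 (growth law).** *Under Assumptions 1–5 with $0<\varepsilon<1$,*

$$0<a^*(\varepsilon)\le\liminf_{n\to\infty}\frac{2\log U_n}{n^2}\le\limsup_{n\to\infty}\frac{2\log U_n}{n^2}\le a^*(\varepsilon+)<\infty. \tag{6}$$

*In particular, $U_n=\exp(\frac12a^*(\varepsilon)n^2+o(n^2))$ for all but countably many $\varepsilon$.*

*The four quantities in (6) lie in $[\log(\kappa/4),\log(5\kappa)]$. For all sufficiently small $\varepsilon$, with $L=\log(1/\varepsilon)$, they also lie in*

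$$\left[\frac{\pi^2}{8(L+6\log L)},\ \frac{\pi^2}{8(L-2\log L)}\right]. \tag{7}$$

**Theorem 2 (necessary conditions).** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–5 hold, and suppose that*

$$0<a\le1,\qquad \varepsilon>C_0a^{-5}e^{-\pi^2/(8a)},\qquad N=\lceil a^{-1}\log(12/a)\rceil+1. \tag{8}$$

*Then, for all $n\ge4$,*

$$U_n\ge q\Big(\frac{\bar d}{2q}\Big)^n\exp\Big(\frac{an^2}{2}-3(N+2)n\Big). \tag{9}$$

*Whether or not (8) holds,*

$$U_n\ge q\Big(\frac{\bar d}{2q}\Big)^n\kappa^{\binom{n-3}{2}}\,4^{-\binom n2}. \tag{10}$$

**Theorem 3 (sufficient condition).** *Let Assumptions 1–5 hold, and let $a>0$ satisfy*

$$\sqrt2\,\varepsilon<\tanh(a/4)\,e^{-\pi^2/(8a)}\qquad\text{or}\qquad e^a\ge5\kappa. \tag{11}$$

*There are $\rho,Y$, bounded by polynomials in $n$, for which (3)–(5) meets the PIC with $\log\bar\upsilon=an^2/2+O(n\log n)$. All closed-loop signals are bounded, and $|z_i|<\psi_i$ for all $i$.*

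The proofs are given in Section IV-B.

**Remark 1.** For $\varepsilon=0$, every $a>0$ satisfies (11), so $U_n\le\exp(o(n^2))$. Unknown drift and unmatched disturbances alone therefore do not cause the growth in (6).

**Remark 2.** For fixed $\varepsilon>0$, $\bar d$ and $\bar\upsilon$, inequality (9) gives $q\ge ce^{an/2}$. With a fixed actuator, the smallest steady-state error that can be guaranteed grows at least exponentially with the order.

## IV. Stability and Feasibility Analysis

Let $\upsilon_1$ be given by (3) and (4), and take any $\lambda_1,\dots,\lambda_m\ge1$. Define

$$x_1=\xi_2-\upsilon_1,\qquad x_j=\xi_{j+1}/\Lambda_{j-1}\quad(2\le j\le m+1),$$

and $x=(x_1,\dots,x_m)$. Then $\upsilon=\Lambda_mx_{m+1}$ and

$$\dot x_j=\lambda_j\tilde g_j(t)x_{j+1}+w_j,\qquad j\in\mathbb N_m. \tag{12}$$

Here $\tilde g_j=g_{j+1}\in[\underline g,\bar g]$, $w_1=f_2+d_2-\dot\upsilon_1$, and $w_j=(f_{j+1}+d_{j+1})/\Lambda_{j-1}$ for $j\ge2$.

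While $|z_1|<\psi$, we have $|\xi_1|,|\upsilon_1|\le C$, $|\dot\upsilon_1|\le C(1+|x_1|)$ and $\|\bar\xi_{j+1}\|\le\Lambda_{j-1}(C+\|x\|)$. Hence

$$|w_j|\le C(1+\|x\|),\qquad |x_j(0)|\le C, \tag{13}$$

with $C$ independent of the $\lambda_j$.

### A. Preliminaries for the analysis

The first two lemmas treat the outer and inner loops.

**Lemma 1.** *Suppose that $\|x(t)\|\le Ye^{-\alpha t}+1$ as long as $|z_1|<\psi$, where*

$$\alpha\ge\frac{2\bar gY}{(1-\vartheta)q}. \tag{14}$$

*Then $|z_1|\le\frac{1+\vartheta}{2}\psi$ and the plant state is bounded on the whole interval of existence.*

*Proof.* We have $\dot z_1=f_1+g_1(\upsilon_1+x_1)+d_1-\dot y_d$. Wherever $\vartheta\psi<|z_1|<\psi$, the choice (4) gives

$$\tfrac{d}{dt}(|z_1|-\vartheta\psi)\le-\bar g+\bar g|x_1|\le\bar gYe^{-\alpha t}.$$

Since $|z_1(0)|\le\vartheta\psi(0)$, integration yields $|z_1|-\vartheta\psi\le\bar gY/\alpha\le(1-\vartheta)q/2$. So $|z_1|$ never reaches $\psi$, and the bound on $x$ persists. ∎

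**Lemma 2.** *Let (11) hold, let $\lambda_j$ be given by (5), and let $x_{m+1}=-(x_1+\dots+x_m)$. For all measurable $\tilde g_j\in[\underline g,\bar g]$ and all locally square-integrable $w$, solutions of (12) satisfy*

$$\|x(t)\|^2\le M\Big(\|x(0)\|^2+\frac1{\lambda_1}\int_0^t\|w\|^2\Big),\qquad M=Cm^2,$$

*where $C$ depends only on $a$ and $\varepsilon$.*

*Proof.* See Appendix A. ∎

The next lemma shows that a controller for the time-invariant plants (1) must, in effect, withstand switching coefficients.

**Lemma 3.** *Suppose a controller meets the PIC with bound $\bar\upsilon$, and let $T_0\ge0$. There is a set $K\subset\mathbb R^n$ with the following properties.*

*(a) $\sup_K|\xi_1|\le\psi(T_0)$ and $\sup_K|\xi_2|\ge\bar d/2$.*

*(b) Let $g_1=g_2=g_3=1$, and let $g_4,\dots,g_n\in[\underline g,\bar g]$ be any constants. From each point of $K$, the chain $\dot\xi_i=g_i\xi_{i+1}$, $i\in\mathbb N_n$, has a solution that stays in $K$ for all $t\ge0$, with a measurable input $|\xi_{n+1}|\le\bar\upsilon$.*

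*Proof.* See Appendix B. ∎

For such a set, write $A_j=\sup_K|\xi_j|$ for $j\le n$, and $A_{n+1}=\bar\upsilon$.

**Lemma 4.** *All $A_j$ are finite and positive. Moreover, $\Delta^2\log A_b\ge-\log4$ for $2\le b\le n$, and $\Delta^2\log A_b\ge\log(\kappa/4)$ for $5\le b\le n$.*

*Proof.* Take all $g_i=1$ in (b). The Taylor polynomial $\sum_{j=1}^n\xi_j(0)t^{j-1}/(j-1)!$ is bounded by $p+\bar\upsilon$ on $[0,1]$. Its coefficients are therefore bounded uniformly on $K$.

For any coefficients allowed in (b), integration gives

$$2A_{b-1}\ge g_{b-1}\big(A_bt-\tfrac12g_bA_{b+1}t^2\big)\qquad(t\ge0).$$

Optimizing over $t$ yields $g_{b-1}A_b^2\le4g_bA_{b-1}A_{b+1}$. Since $A_2>0$, all $A_j$ are positive. Now take $g_{b-1}=g_b=1$ or, when $b\ge5$, take $g_{b-1}=\bar g$ and $g_b=\underline g$. ∎

Lemma 4 gives no growth when $\kappa\le4$. For small uncertainty, many stages must be used together.

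Call $K$ *$(a,N)$-flat at $b$* if $N+4\le b\le n-N$ and, for some $\omega>0$,

$$A_{b+l}\le A_b\,\omega^le^{al^2/2}\qquad(|l|\le N). \tag{15}$$

**Lemma 5.** *In each of the following cases, no set given by Lemma 3, for any $n$, is $(a,N)$-flat at any index:*

*(i) condition (8) holds, with a suitable absolute constant $C_0$;*

*(ii) $0<a<a^*(\varepsilon)$, and $N$ is sufficiently large in terms of $a$ and $\varepsilon$.*

*Proof of (i).* Suppose (15) holds. Put $X=\log(12/a)>2$ and $\tau=e^{-X-1}=a/(12e)$.

*Step 1: two continuations.* Use the coordinates $x_l=\xi_{b+l}/(A_b\omega^l)$ and the time $\omega t$. On $K$ we then have $|x_l|\le e^{al^2/2}$ for $|l|\le N$.

Choose a point of $K$ with $|x_0|\ge3/4$. By (b), there are two solutions $x^\pm$ in $K$ from this point, with $g_{b-1}=1\pm\varepsilon$ on $[0,\tau]$ and with all coefficients equal to $1$ otherwise. Their difference $h=x^+-x^-$ satisfies $h(0)=0$, $|h_l|\le2e^{al^2/2}$ and

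$$\dot h_l=h_{l+1}\quad(-N\le l<N,\ l\ne-1),\qquad \dot h_{-1}=h_0+w,$$

where $w=\varepsilon(x_0^++x_0^-)\mathbf 1_{[0,\tau]}$. Since $|\dot x_0^\pm|\le e^{1/2}$ and $\tau e^{1/2}<1/4$, the function $w$ has constant sign and $|w|\ge\varepsilon$ on $[0,\tau]$.

*Step 2: a sensitivity function.* Let $H_l$ and $W$ be the Laplace transforms of $h_l$ and $w$. Write $s=e^\zeta$ with $\zeta=u+\mathrm iv$, and consider

$$\mathcal D=\{|u|\le X+1,\ |v|\le\pi/2-a/2\}.$$

On $\mathcal D$ we have $|s|\le1/\tau$ and $\operatorname{Re}s\ge\tau a/3$. For $t\in[0,\tau]$, it follows that $\operatorname{Re}e^{-st}\ge e^{-1}\cos1>1/6$. Hence $|W|\ge\varepsilon\tau/6$, and

$$|H_l/W|\le Be^{al^2/2},\qquad B=\frac{36}{\varepsilon a\tau^2}.$$

The function $S(\zeta)=sH_{-1}(s)/W(s)$ is holomorphic near $\mathcal D$. The differential equations give $S=s^lH_{-l}/W$ and $1-S=-s^{-l}H_l/W$. Therefore

$$|S|\le Be^{lu+al^2/2},\qquad|1-S|\le Be^{-lu+al^2/2}\qquad(1\le l\le N). \tag{16}$$

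*Step 3: a Gaussian bound.* Let $\phi=\pi/2-a$ and $\mathcal R=\{|u|\le X,\ |v|\le\phi\}$. For $\zeta\in\mathcal R$, choose $l=\lfloor|u|/a\rfloor+1\le N$. Then

$$-l|u|+\frac{al^2}{2}\le\frac12-\frac{u^2}{2a},\qquad al\le X+1. \tag{17}$$

Apply Cauchy's estimate on the circle of radius $a/2$ about $\zeta$, to $S$ if $u\le0$ and to $1-S$ otherwise. This gives

$$|S'(\zeta)|\le B'e^{-u^2/(2a)},\qquad B'=\frac2aBe^{1+X/2}\le\frac{C}{\varepsilon a^5}.$$

*Step 4: the maximum principle.* Set

$$F(\zeta)=S'(\zeta)\exp\Big(\frac{\zeta^2+\phi^2}{2a}-\frac{\pi\cosh\zeta}{2a\cosh X}\Big).$$

On $\mathcal R$,

$$|F|\le B'\exp\Big(\frac{\phi^2-v^2}{2a}-\frac{\pi\cosh u\cos v}{2a\cosh X}\Big).$$

The exponent is nonpositive on the horizontal sides. It is also nonpositive on the vertical sides, because $\pi^2/4-v^2\le\pi\cos v$ for $|v|\le\pi/2$. Thus $|F|\le B'$ on $\mathcal R$.

We have $\pi\cosh2<12\le2a\cosh X$ and $\phi^2/(2a)\ge\pi^2/(8a)-\pi/2$. Consequently,

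$$|S'(u)|\le CB'e^{-\pi^2/(8a)}\qquad(-2\le u\le2).$$

By (16) and (17), both $|S(-2)|$ and $|1-S(2)|$ are at most $Be^{1/2-2/a}$. Since $2>\pi^2/8$,

$$1=S(-2)+\int_{-2}^2S'(u)\,du+\big(1-S(2)\big)\le\frac{C_0}{\varepsilon a^5}e^{-\pi^2/(8a)}$$

for an absolute constant $C_0$. This contradicts (8).

*Proof of (ii).* Suppose there are flat sets for arbitrarily large $N$. For each of them, put

$$x_l=\frac{\xi_{b+l}}{A_b\omega^le^{al^2/2}}\quad(|l|\le N),\qquad x_l=0\quad(|l|>N),$$

and use the time $\omega e^{a/2}t$. This gives sets $K_N\subset[-1,1]^{\mathbb Z}$, each containing a point with $|x_0|\ge1/2$. By (b), $K_N$ has the viability property for the equations of (2) with $-N\le j<N$.

Let $K_\infty$ consist of all coordinatewise limits of sequences $x^{N_i}\in K_{N_i}$ with $N_i\to\infty$. By compactness, it contains a nonzero point.

Fix such a convergent sequence and a constant $g$, and take the corresponding solutions in $K_{N_i}$. Each coordinate is eventually uniformly Lipschitz in time. The Arzelà–Ascoli theorem and a diagonal argument give a limit that solves (2) and stays in $K_\infty$. So $K_\infty$ is viable, contradicting $a<a^*(\varepsilon)$. ∎

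**Lemma 6.** *If $K$ is not $(a,N)$-flat at any index, then*

$$\bar\upsilon\ge A_2^nA_1^{1-n}\exp\Big(\frac{an(n-1)}2-(a+\log5)(N+2)n\Big).$$

*Proof.* Define $\Phi_1=\Phi_2=0$. Set $\Delta^2\Phi_b=a$ for $N+4\le b\le n-N$, and $\Delta^2\Phi_b=-\log5$ for the other $b\in\{2,\dots,n\}$. Let $\ell$ be the affine function for which

$$\mathcal E_j=\log A_j-\Phi_j-\ell(j)$$

vanishes at $j=1$ and $j=n+1$.

Suppose $\mathcal E$ has a positive maximum at $b$. Then $\Delta^2\log A_b\le\Delta^2\Phi_b$, so Lemma 4 forces $N+4\le b\le n-N$. The sequence $l\mapsto\Phi_{b+l}+\ell(b+l)-al^2/2$ is concave. It therefore has a supporting line at $l=0$, whose slope we call $\log\omega$. Now $\mathcal E_{b+l}\le\mathcal E_b$ implies (15), a contradiction.

Hence $\mathcal E_2\le0$, which says that $\bar\upsilon\ge A_2^nA_1^{1-n}e^{\Phi_{n+1}}$. Finally,

$$\Phi_{n+1}=\sum_{b=2}^n(n+1-b)\Delta^2\Phi_b,$$

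and the weights of the indices with $\Delta^2\Phi_b=-\log5$ sum to at most $(N+2)n$. ∎

The last lemma turns a single nonzero viable set into Lyapunov functions for chains of every length.

**Lemma 7.** *Let $0<\varepsilon'<1$ and $a>a^*(\varepsilon')$. There is $C_1$ such that, for every $m$, some norm $V$ on vectors $x=(x_0,\dots,x_m)$ satisfies $\|x\|_1\le V(x)\le C_1\|x\|_1$ and*

$$\sum_{j=0}^{m-1}e^{aj}g_j\nu_jx_{j+1}\le e^{am}|\nu_m|V(x) \tag{18}$$

*for all $x$, all $\nu\in\partial V(x)$ and all $g_j\in[1-\varepsilon',1+\varepsilon']$.*

*Proof.* Shifting the index preserves viability, because it only changes the time unit in (2). So for some $a_0<a$ there is a viable set, for the uncertainty $\varepsilon'$, containing a point with $x_1\ne0$.

Multiply coordinate $j$ by $ce^{-(a-a_0)j(j-1)/2}$, with $c$ small. The result is a set $K$ that is viable for the parameter $a$ and lies in the unit ball of $\ell^1(\mathbb Z)$. Its coordinates obey a Gaussian bound in $j$, and it contains a point $x^0$ with $x_1^0\neq0$.

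Take solutions $x^\pm$ in $K$ from $x^0$, with $g_0=1\pm\varepsilon'$ and all other coefficients equal to $1$. By (2) and the Gaussian bound, $\sum_j\sup_t|\ddot x_j^\pm|<\infty$. Thus

$$\tfrac12\big(x^+(\tau)-x^-(\tau)\big)=\tau\varepsilon'x_1^0e_0+O(\tau^2)\quad\text{in }\ell^1.$$

For a fixed small $\tau$, this vector equals $c_1(e_0+r)$ with $c_1\ne0$ and $\|r\|_1\le1/2$.

Restrict all shifts of $K$ to the coordinates $0,\dots,m$, and let $\Omega$ be the closed symmetric convex hull of these restrictions. It lies in the unit $\ell^1$ ball. It contains vectors $c_1(e_i+r^i)$ with $\|r^i\|_1\le1/2$ for $0\le i\le m$. The matrix with columns $e_i+r^i$ has an inverse of $\ell^1$ operator norm at most $2$. So $\Omega$ contains the $\ell^1$ ball of radius $|c_1|/2$. Let $V$ be the norm with unit ball $\Omega$.

From each point of $\Omega$, for each constant $g$, equations $0,\dots,m$ of (2) have a solution in $\Omega$ with a measurable input $|x_{m+1}|\le1$. This property passes to the hull by linearity, and to its closure by weak* compactness of the inputs.

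If $V(x)=1$ and $\nu\in\partial V(x)$, such a solution satisfies $\nu\cdot(x(t)-x)\le0$. Take $g_m=1$, divide by $t$ and let $t\downarrow0$. This proves (18) for $V(x)=1$, and homogeneity gives the general case. ∎

### B. Proofs of the theorems

*Proof of Theorem 2.* Combine Lemmas 3, 5(i) and 6, and let $T_0\to\infty$. Since $a/2+(a+\log5)(N+2)\le3(N+2)$, this gives (9). For (10), insert Lemma 4 into the identity

$$\log\bar\upsilon=n\log A_2-(n-1)\log A_1+\sum_{b=2}^n(n+1-b)\Delta^2\log A_b,$$

and again let $T_0\to\infty$. ∎

*Proof of Theorem 3.* Under (3) and (5), induction gives

$$z_{j+1}=\Lambda_{j-1}(x_1+\dots+x_j),\qquad x_{m+1}=-(x_1+\dots+x_m).$$

So Lemma 2 applies, and we may assume $M\ge1$. Using (13), choose the parameters in this order:

- $Y=O(n^{3/2})$ with $Y\ge\sqrt M\|x(0)\|$ in every scenario;
- $\alpha=O(n^{3/2})$ with $\alpha\ge1$, (14), and $\|w\|\le\alpha(1+\|x\|)$ while $|z_1|<\psi$;
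- $\rho=9M\alpha/(1-e^{-a})$, so that $\lambda_1\ge9M\alpha$.

The function $e^{2\alpha t}x$ solves (12) with $w$ replaced by $e^{2\alpha t}(w+2\alpha x)$. For $\varphi=e^{4\alpha t}\|x\|^2$, Lemma 2 gives, while $|z_1|<\psi$,

$$\varphi(t)\le Y^2+\int_0^t\Big(\frac{2\alpha}9e^{4\alpha s}+2\alpha\varphi(s)\Big)ds.$$

By Gronwall's inequality, $\|x(t)\|^2\le Y^2e^{-2\alpha t}+1/9$. Lemma 1 now shows that the solution is global and bounded, with $|z_1|<\psi$.

Also, $|z_{j+1}|\le\sqrt n(Y+1)\Lambda_{j-1}<\psi_{j+1}$. Hence

$$|\upsilon|<\bar v_n=2\sqrt n\,(Y+1)\rho^me^{am(m-1)/2}.\qquad∎$$

*Proof of Theorem 1.* Lemmas 3, 5(ii) and 6 give $\liminf 2n^{-2}\log U_n\ge a$ for every $a\in(0,a^*(\varepsilon))$. Theorem 2 shows that this lower limit is positive in any case. So it is at least $a^*(\varepsilon)$.

For the upper limit, fix $\varepsilon'\in(\varepsilon,1)$ and $a>a^*(\varepsilon')$. Steps 1–3 construct a controller with $\log\bar\upsilon\le an^2/2+O(n\log n)$.

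*Step 1: the feedback.* Use (12) with $\lambda_j=\rho e^{aj}$ and $\rho\ge1$. Add a controller state $x_0$ with $\dot x_0=\rho x_1$ and $x_0(0)=0$, and include it in $x$. Take $V$ from Lemma 7. Choose $\delta\in(1,2]$ with $\delta\bar g\le1+\varepsilon'$ and $\underline g/\delta\ge1-\varepsilon'$.

The controller stores a set $J\subset\mathbb N_m$. Let $\hat x$ be $x$ with the coordinates in $J$ multiplied by $\delta$. While $J$ is fixed, the equations of $\hat x_0,\dots,\hat x_{m-1}$ have the form (12), with coefficients in $[1-\varepsilon',1+\varepsilon']$.

For $0<\eta\le1/\lambda_m$, consider the Moreau envelope

$$V_\eta(\hat x)=\min_{x'}\Big\{V(x')+\frac{\|\hat x-x'\|^2}{2\eta}\Big\}.$$

Its gradient $\nu$ is Lipschitz, and $\nu\in\partial V(x')$ at the minimizer $x'=\hat x-\eta\nu$ [20]. Hence $|\nu_j|\le C_1$ and

$$V(x')\le V_\eta(\hat x)\le V(\hat x)\le V_\eta(\hat x)+nC_1^2\eta.$$

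Apply the input

$$x_{m+1}=-\underline g^{-1}V(\hat x)\operatorname{sat}(\nu_m/\eta).$$

Use (18) at $x'$, the inequality $\nu_m\operatorname{sat}(\nu_m/\eta)\ge|\nu_m|-\eta$, and (13). While $|z_1|<\psi$ and $J$ is fixed, they give

$$\tfrac d{dt}V_\eta(\hat x)\le\eta\lambda_m\big(2nC_1^2+V(\hat x)\big)+2C_1\|w\|_1\le Cn\big(1+V(\hat x)\big). \tag{19}$$

The last constant is independent of $\rho$.

*Step 2: the switching rule.* Divide time into cycles of length $T$, numbered $i=0,1,\dots$. Put $R_i=\max\{R_0\delta^{-i/2},1/2\}$, where $R_0=Cn\ge1/2$ bounds $V(x(0))$.

Each cycle starts with $J=\emptyset$. During cycle $i$, an index $j\ge1$ is added to $J$ at the first time that $|x_j|\le\theta R_i$. At the end of the cycle, $J$ is emptied and $x_0$ is divided by $\delta$. There are at most $n$ events per cycle, so closed-loop solutions are unique.

*Step 3: contraction.* Suppose $V(x)\le R_i$ at the start of cycle $i$. Adding an index raises $V_\eta(\hat x)$ by at most $C_1\theta R_i$. As long as $V(\hat x)\le2R_i$, inequality (19) therefore gives

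$$V(\hat x)\le\big(1+Cn(T+\theta+\eta)\big)R_i.$$

Take $\theta=c/n$ and $T,\eta\le c/n$, with $c$ so small that the right side is at most $\sqrt\delta R_i$. Since $\sqrt\delta<2$, this bound holds throughout the cycle. In particular, $\|x\|_1\le2R_i$.

If some $j$ were never added, then $|x_j|>\theta R_i$ throughout the cycle. The coordinate $x_{j-1}$ would move in one direction with speed at least $(\underline g\rho\theta-C)R_i$. For $\rho=C'n/T$ with $C'$ large, it would move by more than $4R_i$, which is impossible.

Hence $J=\mathbb N_m$ at the end of the cycle, and the reset replaces $\hat x$ by $\hat x/\delta$. The next cycle starts with $V(x)\le R_i/\sqrt\delta\le R_{i+1}$.

It follows that $\|x(t)\|\le3R_0e^{-\alpha t}+1$ with $\alpha=(\log\delta)/(2T)$. Choose $T=c'/n$ small enough for (14) with $Y=3R_0$. Lemma 1 then gives a global solution with $|z_1|<\psi$. Moreover, $\rho=O(n^2)$ and

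$$|\upsilon|\le2R_0\,\underline g^{-1}\rho^me^{am(m+1)/2}.$$

Letting $a\downarrow a^*(\varepsilon')$ and $\varepsilon'\downarrow\varepsilon$ proves $\limsup2n^{-2}\log U_n\le a^*(\varepsilon+)$.

*Step 4: explicit bounds.* By (10) and Theorem 3, the lower and upper limits lie in $[\log(\kappa/4),\log(5\kappa)]$. For large $L$, the left endpoint of (7) satisfies (8), and the right endpoint satisfies the first condition in (11). So both limits also lie in (7).

For $\varepsilon''<\varepsilon<\varepsilon'$, the inequalities already proved show that $a^*(\varepsilon)$ is at least the upper limit at $\varepsilon''$. They also show that $a^*(\varepsilon+)$ is at most the lower limit at $\varepsilon'$. This proves positivity and finiteness. The explicit bounds are continuous in $\varepsilon$, so they transfer to $a^*(\varepsilon)$ and $a^*(\varepsilon+)$. Finally, a monotone function has at most countably many jumps. ∎

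## V. Examples and Discussion

*Example 1: the feasibility condition of [1].* Write $p_i=\psi_i(0)$ and $p_{n+1}=0$. For every choice of design parameters, the condition in [1, Theorem 1] implies

$$\underline g\bar v_i>\bar d+\bar gp_{i+1}+r_{i-1},\qquad r_i\ge\bar g\bar v_i^2/p_i,$$

where $r_i$ is the bound on $|\dot\upsilon_i|$ used there. Put $\ell_i=\bar v_i/p_i$ and $t_i=\kappa p_{i+1}/\bar v_i<1$. For $i<n$,

$$(1-t_{i+1})\bar v_{i+1}>\kappa\ell_i\bar v_i,\qquad \ell_{i+1}>\frac{\kappa^2\ell_i}{t_i(1-t_{i+1})}.$$

Since $t(1-t)\le1/4$, we get $\ell_{i+1}\ge\frac14(4\kappa^2)^i\ell_1$. Also $\bar v_1>\bar d$. Every input bound certified by that condition therefore satisfies

$$\log\bar v_n\ge\tfrac12n^2\log(4\kappa^2)-O(n).$$

Theorem 3 always permits a ratio $e^a$ strictly below $4\kappa^2$:

| Uncertainty | Ratio $e^a$ satisfying (11) |
|---|---|
| $\varepsilon\le0.09$ | slightly below $4$ |
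| $0.09<\varepsilon\le1/9$ | $5$ |
| $\varepsilon>1/9$ | $5\kappa$ |

Thus, for every $\varepsilon$ and all large $n$, the condition of [1] overestimates $U_n$ by a factor of at least $e^{cn^2}$.

*Example 2: small uncertainty.* Condition (11) holds with $e^a=1.74$ for $\varepsilon=10^{-2}$, and with $e^a=1.37$ for $\varepsilon=10^{-3}$. By (7), slow improvement of this kind is unavoidable as $\varepsilon\to0$. To halve the exponent of $U_n$, the uncertainty must be reduced from $\varepsilon$ to about $\varepsilon^2$.

**Remark 3.** The lower bounds use only plants with $f_i=0$ that start at rest and track $y_d=0$. They do use disturbances in the first three equations. They also use the fact that Assumption 2, as in [1], does not bound the derivatives of $g_i$. They make no claim about smaller classes, such as constant unknown coefficients. The constants in (8) and (9) are not optimized, so (9) is informative only for large $n$.

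## VI. Conclusion

For strict-feedback systems with bounded disturbances and control coefficients known only through an interval, prescribed performance requires a worst-case input of size $\exp(\Theta(n^2))$. No deterministic causal controller avoids this growth, and a suitably tuned approximation-free controller attains the optimal exponent asymptotically for small and for large uncertainty. A closed form for $a^*$ remains open. So does its continuity, which would remove the countable exceptional set in Theorem 1.

## Appendix

### A. Proof of Lemma 2

Formula (5) gives $e^a\le\lambda_{j+1}/\lambda_j\le4e^a$.

*Case 1: the first condition in (11).* Put $b_j(s)=s^j/\Lambda_j$. By Gauss's binomial theorem,

$$P(s):=\sum_{j=0}^mb_j(s)=\prod_{l=0}^{m-1}\Big(1+\frac s{\rho e^{al}}\Big).$$

The function $\chi(u)=\log\big((1+e^u)/\sqrt{1+e^{2u}}\big)$ is even and decreases on $[0,\infty)$. Its maximum is $\frac12\log2$, and its integral is $2(\pi^2/12-\pi^2/48)=\pi^2/8$. Comparing a sum of spacing $a$ with this integral gives

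$$\frac{P(\omega)}{|P(\mathrm i\omega)|}\le E:=\sqrt2\,e^{\pi^2/(8a)}\qquad(\omega>0). \tag{20}$$

Consider the nominal system, in which $\tilde g_j=1$. Its poles are the roots of $P$, so it is stable. Solve (12) recursively and use $\sum_{j=1}^{m+1}x_j=0$. For $i,j\in\mathbb N_m$, the transfer function from $w_i$ to $x_{j+1}$ is

$$H_{ji}=\frac{b_j}{\lambda_ib_iP}\sum_{l\ge i}b_l\quad(j<i),\qquad H_{ji}=-\frac{b_j}{\lambda_ib_iP}\sum_{l<i}b_l\quad(j\ge i).$$

The numbers $\beta_l=b_l(\omega)$ satisfy $\lambda_l\beta_l=\omega\beta_{l-1}$, so they are log-concave in $l$. Thus $\beta_j\beta_l\le\beta_r\beta_{j+l-r}$ whenever $r$ lies between $j$ and $l$. Consequently,

$$\frac{\beta_j\beta_l}{\lambda_i\beta_i}\le
\begin{cases}\min\{\beta_{j+l-i}/\lambda_i,\ \beta_{j+l-i+1}/\omega\},&j<i\le l,\\[2pt]
\min\{\beta_{j+l-i}/\lambda_j,\ \beta_{j+l-i+1}/\omega\},&l<i\le j.\end{cases}$$

Summing over $l$ and using (20) gives

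$$|H_{ji}(\mathrm i\omega)|\le\frac E{\max\{\lambda_i,\lambda_j,|\omega|\}}. \tag{21}$$

By Plancherel's theorem, the impulse response of $H_{ji}$ has $L^2$ norm at most $E/\sqrt{\lambda_j}$.

Write $|\cdot|_t$ for the $L^2[0,t]$ norm, and set

$$Z=\max_{j\in\mathbb N_m}\sqrt{\lambda_j}\,|x_{j+1}|_t,\qquad D=\sum_{i=1}^m\big(|x_i(0)|+\lambda_1^{-1/2}|w_i|_t\big).$$

The actual system is the nominal one with inputs $\lambda_i(\tilde g_i-1)x_{i+1}+w_i$. An initial value $x_i(0)$ acts as an impulse in input $i$. We have

$$\frac{\sqrt{\lambda_i\lambda_j}}{\max\{\lambda_i,\lambda_j\}}\le e^{-a|i-j|/2},\qquad \sum_{l\in\mathbb Z}e^{-a|l|/2}=\coth(a/4).$$

So (21) yields $Z\le ED+\varepsilon E\coth(a/4)Z$. By (11), $Z\le CD$.

The bounds on $\lambda_{j+1}/\lambda_j$ and the identity $x_1=-\sum_{j=2}^{m+1}x_j$ now give $|x_j|_t\le CD/\sqrt{\lambda_j}$ for all $j\in\mathbb N_m$. Hence

$$x_j(t)^2\le x_j(0)^2+2|x_j|_t\big(\bar g\lambda_j|x_{j+1}|_t+|w_j|_t\big)\le CD^2.$$

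Summing over $j$ and applying the Cauchy–Schwarz inequality to $D$ proves the claim.

*Case 2: $e^a\ge5\kappa$.* Put $\sigma_j=x_1+\dots+x_j$ for $j\le m$, $\sigma_j=0$ for $j>m$, and $\tau_l=\sum_{j\ge l}\sigma_j$. Then

$$\frac d{dt}\frac{\|\sigma\|^2}2=\sum_{l=1}^m\tau_l\big(\lambda_l\tilde g_l(\sigma_{l+1}-\sigma_l)+w_l\big).$$

Since $\tau_l=\sigma_l+\sigma_{l+1}+\tau_{l+2}$,

$$\tau_l(\sigma_{l+1}-\sigma_l)\le-\tfrac12\sigma_l^2+\tfrac32\sigma_{l+1}^2+\tau_{l+2}^2.$$

Let $Q=\sum_l\lambda_l\sigma_l^2$. Minkowski's inequality gives

$$\sum_l\lambda_l\tau_{l+2}^2\le\Big(\sum_{r\ge2}e^{-ar/2}\Big)^2Q=\frac{e^{-a}Q}{(e^{a/2}-1)^2}.$$

Also $\|\tau\|\le m\|\sigma\|$. Therefore

$$\frac d{dt}\frac{\|\sigma\|^2}2\le-\underline g\Big(\frac12-\frac15\Big(\frac32+\frac1{(\sqrt5-1)^2}\Big)\Big)Q+m\|\sigma\|\|w\|\le-\frac{\underline g\lambda_1}{20}\|\sigma\|^2+m\|\sigma\|\|w\|.$$

The right side is at most $5m^2\|w\|^2/(\underline g\lambda_1)$. Integrate, and use $\|x\|\le2\|\sigma\|$ and $\|\sigma\|\le m\|x\|$. ∎

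### B. Proof of Lemma 3

A *play* is a right-continuous, piecewise constant function $\gamma=(d,g_4,\dots,g_n)$ of time, with $|d|\le\bar d/2$ and $g_i\in[\underline g,\bar g]$. It defines the system

$$\dot\xi_1=\xi_2+d,\quad\dot\xi_2=\xi_3,\quad\dot\xi_3=\xi_4,\quad\dot\xi_i=g_i\xi_{i+1}\ \ (4\le i\le n),\quad\xi(0)=0. \tag{22}$$

We imitate each play by time-invariant plants. Small disturbances keep $\bar\xi_3$ away from its own past for most of the time, and the coefficients can be chosen freely at states not yet visited.

*Step 1: the imitation.* Fix $\eta\in\{1,\frac12,\frac13,\dots\}$. Take a locally finite smooth partition of unity $\{\chi_\iota\}$ on $\mathbb R^3$ whose supports have diameter at most $\eta^2$.

We use scenarios with $y_d=0$, $\xi(0)=0$, all $f_i=0$, and $d_i=0$ for $i\ge4$. The first three control coefficients equal $1$. The vector of the remaining ones is

$$G(\bar\xi_3)=\sum_\iota\chi_\iota(\bar\xi_3)c_\iota,\qquad c_\iota\in[\underline g,\bar g]^{n-3}.$$

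Every choice of the labels $c_\iota$ gives an admissible smooth plant. Initially, all labels equal $(1,\dots,1)$.

Suppose the closed-loop trajectory has been constructed up to $t_j=j\eta$, and let $Z_j=\bar\xi_3([0,t_j])$. Change the scenario in two ways:

- Whenever the support of $\chi_\iota$ misses $Z_j$, reset $c_\iota$ to $(g_4,\dots,g_n)(t_j)$.
- For $t\ge t_j$, set $(d_1,d_2,d_3)=(d(t_j),0,0)+u_j$. Here $u_j$ lies in the cube $\mathcal Q$ of side $\bar d\eta^{1/48}$ centered at $0$.

Neither change affects the equations along the past trajectory. By causality, the controller reproduces that trajectory in the new scenario. Continue it to $t_{j+1}$.

To choose $u_j$, let $v_j=(\xi_2+d,\xi_3,\xi_4)(t_j)$. Let $\beta_j(u)$ be the measure of the set of $s\in[0,\eta]$ for which $\bar\xi_3(t_j)+s(v_j+u)$ is within distance $\eta^{7/4}$ of $Z_j$. By a fixed rule, select $u_j$ so that $\beta_j(u_j)$ is at most the mean of $\beta_j$ over $\mathcal Q$.

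This defines an input $\upsilon_\eta[\gamma]$ on $[0,\infty)$. On every bounded interval, the constructed trajectory belongs to a single admissible scenario. Hence $|\upsilon_\eta[\gamma]|\le\bar\upsilon$ and $|\xi_1|<\psi$. Plays that agree on $[0,t)$ give inputs that agree almost everywhere on $[0,t]$.

*Step 2: accuracy.* Fix a horizon $T$. In this step only, implied constants may depend on $n$, $T$, $\bar\upsilon$ and $\bar d$, but not on $\eta$.

By Gronwall's inequality, the states and their derivatives are $O(1)$ on $[0,T+1]$. Thus $Z_j$ is a curve of length $O(1)$ for $t_j\le T$. Its $\eta^{7/4}$-neighborhood has volume $O(\eta^{7/2})$.

For $s\ge\eta^{9/8}$, the points $\bar\xi_3(t_j)+s(v_j+u)$, $u\in\mathcal Q$, fill a cube of volume at least $\bar d^3\eta^{55/16}$. The fraction of this cube lying in the neighborhood is $O(\eta^{1/16})$. By Fubini's theorem,

$$\beta_j(u_j)\le\eta^{9/8}+O(\eta^{17/16})=O(\eta^{17/16}).$$

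During the step, $\bar\xi_3$ differs from the chosen straight line by $O(\eta^2)$, because $\xi_2,\xi_3,\xi_4$ are Lipschitz. For small $\eta$, it is therefore farther than $\eta^2$ from $Z_j$, except during a fraction $O(\eta^{1/16})$ of the step. At all other times, every active label has just been reset, so $G(\bar\xi_3)=(g_4,\dots,g_n)(t_j)$.

The realized coefficients and disturbances thus converge in $L^1[0,T]$ to those of (22). By Gronwall's inequality, the solution of (22) with input $\upsilon_\eta[\gamma]$ satisfies $|\xi_1|\le\psi+o(1)$ on $[0,T]$ as $\eta\to0$.

*Step 3: the limit.* Fix a free ultrafilter on the values of $\eta$. Let $\upsilon[\gamma]$ be the limit of $\upsilon_\eta[\gamma]$ along it, in the weak* compact ball of radius $\bar\upsilon$ in $L^\infty[0,\infty)$.

The same ultrafilter is used for every play. So plays that agree on $[0,t)$ still give inputs that agree on $[0,t]$. For fixed $\gamma$ and $t$, the value $\xi_1(t)$ in (22) is a weak* continuous function of the input. Hence the solution $\xi[\gamma]$ with input $\upsilon[\gamma]$ satisfies $|\xi_1|\le\psi$.

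*Step 4: the set.* Define

$$K=\{\xi[\gamma](t):\ \gamma\text{ is a play},\ t\ge T_0\}.$$

On $K$ we have $|\xi_1|\le\psi(T_0)$. For a play with $d\equiv\bar d/2$, boundedness of $\xi_1$ forces $\sup_{t\ge T_0}|\xi_2|\ge\bar d/2$. This proves (a).

For (b), take a point $\xi[\gamma](t)\in K$. From time $t$ on, replace $\gamma$ by $d=0$ and the required constant coefficients. The state at time $t$ is unchanged, and the subsequent trajectory lies in $K$. ∎
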